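# Tree Search With Several Strategies at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for searching a tree with predictions are assembled by running several searches in round robin, which multiplies the number of queries. We ask what it really costs to match the best of $m$ given strategies on every target.

We answer this up to constant factors in the *additive* overhead. Suppose the tree has pathwidth $k$ and the best strategy uses at most $d$ queries, with $d\ge 3k$. The optimal overhead of a deterministic algorithm is $\Theta(\log m+k\log(2+d/k))$. For a randomized algorithm it is
$$\Theta\left(\log m+\sqrt{k\min\{k,\log m\}}\,\log(2+d/k)\right).$$
The second expression is also the price of not knowing which of $m$ predicted distributions is correct, measured against the optimal strategy for the correct one. The main tool is a bound, sensitive to pathwidth, on the cost of an optimal strategy under the wrong distribution.

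## 1 Introduction

An algorithm with predictions usually contains several procedures. One trusts the prediction, another repairs its errors, and a third ignores it. Since nobody knows in advance which will finish first, they take turns. This loses a factor equal to the number of procedures, which matters when the whole search takes a few dozen queries.

In a sorted array the loss can be avoided. Give weight $2^{-i}$ to each key that a strategy finds with $i\le d$ queries. These weights sum to at most $d/2$. Adding the weights of $m$ strategies and querying weighted medians therefore matches the best strategy up to $\log m+\log d+O(1)$ extra queries.

In *Search on Trees*, a query at a vertex either finds the hidden target $t$ or returns the neighbor that leads toward $t$. One answer can now carry arbitrarily many bits, and the weights above have no useful bound. Dinitz and Dong [DD26b] obtain expected cost $O(H(p)+k\log\eta)$ on trees of pathwidth $k$, where $\eta$ is the earth mover's distance between the true distribution $p$ and a predicted one. They interleave in three places: between centroid search and recovery, between two recovery anchors, and with a prediction-free search. Their experiments show an overhead of 22–32% even for perfect predictions. We study how much loss is inherent in combining searches.

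**Definition 1.1.** In the *Merging* problem we are given a tree $T$, deterministic search strategies $S_1,\dots,S_m$ with $m\ge2$, and a budget $d$. Let $Q_S(t)$ be the number of queries that $S$ makes on target $t$, and let $Q^*(t)=\min_jQ_{S_j}(t)$. The *overhead* of a possibly randomized strategy $A$ is the maximum of $\mathbb E\,Q_A(t)-Q^*(t)$ over all $t$ with $Q^*(t)\le d$.

If centroid search is one of the strategies, the budget $d=\lfloor\log n\rfloor+1$ covers all $n$ vertices.

## 2 Our Results

Throughout, $T$ has pathwidth at most $k$, where $k\ge1$. Define
$$\mathsf{Det}(k,m,d)=\log m+k\log(2+d/k),$$
$$\mathsf{Rand}(k,m,d)=\log m+\sqrt{k\min\{k,\log m\}}\,\log(2+d/k).$$

**Theorem 2.1.** Every instance of Merging has a deterministic strategy with overhead $O(\mathsf{Det}(k,m,d))$ and a randomized strategy with overhead $O(\mathsf{Rand}(k,m,d))$.

The deterministic bound is the easy half. A search can be organized into at most $k+1$ searches along paths, called spines, and the array argument applies to each.

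For the randomized bound, it is tempting to treat each spine as one round of prediction with expert advice. There are two obstacles. A round lasts about $d/k$ queries, while we can afford fluctuations of only $\log(d/k)$. Also, a good strategy may query deep in the tree before it finishes a spine. Forbidding this can cost one query per spine, and $k$ extra queries may exceed our entire bound.

We instead pass to distributions by the minimax theorem and study optimal strategies themselves. Write $\mathrm{cost}_p(S)=\mathbb E_{t\sim p}Q_S(t)$ and $\mathrm{OPT}(p)=\min_S\mathrm{cost}_p(S)$.

**Theorem 2.2.** Let $S$ be an optimal strategy for a distribution $q$ of full support. For every distribution $p$, with $D=\mathrm{KL}(p\|q)$, every integer $L\ge2$, and every $\theta\in(0,1]$,
$$\mathrm{cost}_p(S)\le\mathrm{OPT}(p)+O\left(\log L\cdot\Big(\theta k+\frac{\theta\,\mathrm{OPT}(p)}L+\frac D\theta\Big)\right).$$
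In particular, the excess over $\mathrm{OPT}(p)$ is $O\big(\sqrt{D(k+D)}\,\log(2+\mathrm{OPT}(p)/(k+D))\big)$.

For portfolios of predictions we get guarantees with leading constant one.

**Corollary 2.3.** Suppose we are given predicted distributions $\widehat p_1,\dots,\widehat p_m$.

1. There is a deterministic strategy with expected cost $\mathrm{OPT}(p)+O(\mathsf{Rand}(k,m,\mathrm{OPT}(p)))$ whenever $p$ is one of the predictions.
2. There is a randomized strategy with expected cost $\mathrm{OPT}(p)+O(k\log(2+\eta)+\mathsf{Rand}(k,md+1,d))$ for every $p$. Here $d=\lfloor\log n\rfloor+1$, and $\eta$ is the earth mover's distance from $p$ to the nearest prediction.

**Running Time.** Our subject is query complexity. If the strategies are given explicitly, the deterministic merge takes polynomial time. The randomized merge solves a zero-sum game with payoffs in $[-n,n]$ in which the opponent has at most $n$ choices. Multiplicative weights [FS99], with Berendsohn's FPTAS for $\mathrm{OPT}$ [Ber24] as the best-response oracle, solves it in polynomial time at the cost of one more query. Corollary 2.3(1) uses exactly optimal strategies, and we claim no running time for it.

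## 3 A Matching Lower Bound

Both the square root and the logarithm are needed. We construct a distribution on a path with two *exactly* optimal strategies whose costs on a random target differ by $\Omega(\log(d/k))$ on average. When $k$ such paths are stacked, the differences add up like a random walk. A strategy chosen in hindsight profits from the deviation of this walk, and a strategy chosen in advance cannot.

**Theorem 3.1.** For all $k\ge1$, $m\ge2$ and $d\ge3k$, each of the following exists on a tree of pathwidth at most $k$.

1. An instance of Merging where every deterministic strategy has overhead $\Omega(\mathsf{Det}(k,m,d))$.
2. An instance where every randomized strategy has overhead $\Omega(\mathsf{Rand}(k,m,d))$.
3. Distributions $\widehat p_1,\dots,\widehat p_m$ with $\mathrm{OPT}(\widehat p_j)\le d$ such that every randomized strategy costs at least $\mathrm{OPT}(\widehat p_j)+\Omega(\mathsf{Rand}(k,m,d))$ under some $\widehat p_j$.

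## 4 Related Work

**Search with Predictions.** Dinitz and Dong [DD26a] find $t$ from a predicted vertex $s$ with $O(k\log(2+\mathrm{dist}(s,t)))$ queries. We borrow their spine-by-spine search, and our hard trees stack paths as theirs do. For arrays, Dinitz et al. [DIL+24] handle $m$ distributional predictions at a multiplicative loss of $O(\log m)$. Dong [Don26] obtains sharp leading constants against entropy for one prediction. Megow, Stein and Verschae [MSV26] compare multiplicatively with the optimum under partial information. We know of no earlier additive guarantee for combining strategies on general trees.

**Search Trees on Trees.** Weighted median search is analyzed in [Meh75], and the case of paths in Theorem 2.1 follows from this classical theory. On general trees, weighted centroid search is a 2-approximation and no better [BGKK23]. It therefore cannot replace the optimal strategy in Theorem 2.2.

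**Online Learning.** The deterministic merge is a Bayesian mixture of codes, and our use of random walks follows the usual lower bound for expert advice; see [CL06] for both. Telescoping a value function along a competing policy is a standard device [KL02]. The restart argument in Lemma 6.3 is that of John and Nirenberg [JN61].

## 5 Preliminaries and Notation

We use $\log$ for base two, natural logarithms in $\mathrm{KL}$, and $x^+=\max\{x,0\}$. All hidden constants are absolute. A *subtree* of $T=(V,E)$ is a nonempty connected vertex set, and $p|R$ denotes $p$ conditioned on $R$.

A search ends when it queries the target. Queries outside the feasible subtree have predictable answers and can be dropped. A deterministic *strategy* on a subtree $R$ thus consists of a root $v$ and a strategy on each component of $R-v$. The subtrees arising in this recursion are its *regions*, one for each vertex. Then $Q_S(t)$ is the depth of $t$, that is, its number of ancestors including itself. A randomized strategy is a distribution over deterministic ones.

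Every subtree $R$ contains a vertex $\mathrm{top}_S(R)$ that is an ancestor of all of $R$. Put $\tau_S(R)=Q_S(\mathrm{top}_S(R))-1$. This number cannot decrease when $R$ shrinks. Skipping the queries outside $R$ *projects* $S$ to a strategy on $R$. Projection shows that, for disjoint subtrees $W_i\subseteq R$,
$$\sum_ip(W_i)\,\mathrm{OPT}(p|W_i)\le p(R)\,\mathrm{OPT}(p|R).\tag{1}$$
An optimal strategy for a distribution of full support is also optimal on each of its regions. We use two published facts.

**Fact 5.1** ([BGKK23, Theorem 1.9]). In an optimal strategy, every region has at most $2/3$ of the mass of its parent.

**Fact 5.2** ([Sud04]). Every tree has a path, called a *spine*, whose removal leaves only components of smaller pathwidth. A single vertex has pathwidth zero and is its own spine.

Let $\Pi$ be a path in a subtree $R$. The *column* $\bar x$ of $x\in\Pi$ consists of the vertices of $R$ whose nearest vertex on $\Pi$ is $x$. For a subpath $I$, let $\bar I$ be the union of its columns. Any subtree that meets both $\bar x$ and $\Pi$ contains $x$.

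A region meets a path in a subpath, and a query splits that subpath into at most two parts. This gives the following count.

**Observation 5.3.** Among the regions $j$ levels below a given region, at most $2^j$ meet a given path.

A random variable $Y\ge0$ has *scale* $c$ if $\mathbb E\,e^{Y/c}\le2$. By convexity, scales add under sums and are preserved by conditional expectation. If $\Pr[Y>cy]\le2^{-y}$ for all integers $y\ge1$, then $Y$ has scale $O(c)$.

**Lemma 5.4** (Change of measure). Let $\mu,\nu$ have total variation distance $\varepsilon$, and let $\kappa=\mathrm{KL}(\mu\|\nu)$. Suppose $0\le X\le a+Y$, where $a\ge0$ and $Y$ has scale $c$ under $\nu$. For $\theta\in(0,1]$,
$$\mathbb E_\mu X-\mathbb E_\nu X\le a\varepsilon+c(2\theta+\kappa/\theta).$$

*Proof.* The part $\min\{X,a\}$ contributes at most $a\varepsilon$. Let $Y'=(X-a)^+/c$. Since $e^{\theta y}\le1+\theta y+\theta^2e^y$ for $y\ge0$, the Donsker–Varadhan inequality gives
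$$\theta\,\mathbb E_\mu Y'\le\kappa+\ln\mathbb E_\nu e^{\theta Y'}\le\kappa+\theta\,\mathbb E_\nu Y'+2\theta^2.\qquad\square$$

By Pinsker's inequality we also have, for every $u\ge0$,
$$u\varepsilon\le\theta u^2+\kappa/\theta.\tag{2}$$

## 6 Main Algorithm and Analysis

### 6.1 The Deterministic Merging Sub-routine

**Lemma 6.1.** Given strategies $S_j$ and numbers $\delta_j\in(0,1/2]$, there is a deterministic strategy $A$ such that, for all $j$ and $t$,
$$Q_A(t)\le(1+2\delta_j)Q_{S_j}(t)+\log m+(k+1)\log(2/\delta_j).$$

*Proof.* Start with $F=V$ and weights $w_j=1/m$. In each round take a spine $\Pi$ of $F$. For $x\in\Pi$ set
$$a_j(x)=\tau_{S_j}(\bar x)-\tau_{S_j}(F),\qquad\mu_j(x)=\delta_j\Big(\frac{1-\delta_j}2\Big)^{a_j(x)}.$$
Different columns have different tops, and the regions of these tops meet $\Pi$. By Observation 5.3, at most $2^i$ vertices have $a_j(x)=i$. Hence $\sum_x\mu_j(x)\le1$.

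Run weighted median search on $\Pi$ with weights $\mu=\sum_jw_j\mu_j/\sum_jw_j$. It queries the vertex $x$ with $t\in\bar x$ within $1+\log(1/\mu(x))$ steps. Multiply each $w_j$ by $\mu_j(x)$. If $t\ne x$, replace $F$ by the component of $F-\Pi$ named by the last answer.

There are at most $k+1$ rounds, and each multiplies the total weight by $\mu(x)$. So $Q_A(t)\le k+1+\log(1/w_j)$ for the final value of any $w_j$. The numbers $a_j(x)$ sum to at most $Q_{S_j}(t)$, because each new $F$ lies inside the previous $\bar x$. The bound follows from $\log(2/(1-\delta_j))\le1+2\delta_j$. $\square$

### 6.2 The Randomized Algorithm

Consider the zero-sum game in which we choose a deterministic strategy $S$, an opponent chooses $t$ with $Q^*(t)\le d$, and we pay $Q_S(t)-Q^*(t)$. The algorithm samples $S$ from a minimax mixed strategy and runs it. Its overhead is the value of the game, which we bound using Theorem 2.2.

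### 6.3 Analysis

We begin with the part of a search that stays in contact with a path. Fix a strategy on a subtree $R$, a path $\Pi\subseteq R$, and $L\ge2$. A *prefix* is a nonempty ancestor-closed set $K$ of vertices, each having depth at most $L$ and a region that meets $\Pi$. Let $s(t)$ count the ancestors of $t$ in $K$.

The *cells* of the prefix are the singletons of $K$, called *finished*, and the components of $R-K$, called *live*. Live cells are regions, and $s$ is constant on every cell. The *pieces* are the nonempty intersections of cells with $\Pi$. The sets $\bar I$, for pieces $I$, partition $R$. Let $s_I=\min_{t\in\bar I}s(t)$.

**Lemma 6.2** (Prefixes). We have $\sum_I2^{-s_I}\le3L/2$. Moreover, each piece $I$ has a set of at most $L+2$ *guards* such that every subtree of $R$ meeting both $\bar I$ and $K$ contains a guard.

*Proof.* Take $t\in\bar I$ attaining $s_I$, and charge $I$ to the deepest ancestor $v$ of $t$ in $K$. This vertex has depth $s_I$. Either the cell of $t$ is a child region of $v$ that meets $\Pi$, in which case the intersection is $I$, or $v$ lies in the column of $t$. So $v$ is charged at most three times. At most $2^{j-1}$ vertices of $K$ have depth $j$, which proves the first claim.

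If $v\in K\cap\bar x$, then the region of $v$ contains $x$. All vertices of $I$ have the same ancestors in $K$, so $|K\cap\bar I|\le L$. Take as guards these vertices and the at most two neighbors of $I$ on $\Pi$. $\square$

Next we show that an optimal strategy nearly keeps pace with bisection as long as it touches the path.

**Lemma 6.3** (Lag). Let $S$ be optimal for a distribution $q$ of full support on a subtree $W$. Let $\Pi\subseteq W$ be a path, possibly empty, and let $L\ge2$. The *lag* of a region $U$ lying $j$ levels below $W$ is $j+\log q(U)$. Let $G(t)$ be the largest lag of a region that contains $t$, meets $\Pi$, and has $j\le L$, or zero if there is none. For every integer $y\ge1$,
$$\Pr_q[G\ge13y\log L]\le2^{-y}.$$

*Proof.* Assume $\Pi$ is nonempty, and put $a=12\log L$. Let $K$ be the largest prefix all of whose regions have lag less than $a$. For $t\in\bar I$ put $z(t)=\log(1/q(\bar I))$.

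If $G(t)\ge a$, the first region of lag at least $a$ that contains $t$ is a live cell meeting $\Pi$. It lies inside $\bar I$, so $s(t)\ge z(t)+a$.

Compare $S$ with the following strategy. Query $q$-weighted centroids until the target is found or the feasible subtree avoids $K$, and then follow the projection of $S$. The second part costs at most $Q_S(t)-s(t)$. By optimality, $\mathbb E\,s$ is at most the expected length of the first part.

After $j$ centroid queries the feasible subtree has mass at most $2^{-j}$. For $t\in\bar I$, the first part continues only if this subtree contains a guard of $I$. Conditioned on $\bar I$, this has probability at most $\min\{1,(L+2)2^{z-j}\}$. Summing over $j\ge0$ gives
$$\mathbb E(s-z)\le\log(L+2)+2.$$
Lemma 6.2 gives $\mathbb E\,2^{z-s}\le3L/2$, so $\mathbb E(z-s)^+\le\log(1+3L/2)$ by Jensen's inequality. Therefore $\mathbb E(s-z)^+\le6\log L$, and $\Pr[G\ge a]\le1/2$.

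Lag grows by at most one per query, so it is below $a+1$ when it first reaches $a$. Restart the argument in that region, on which $S$ is again optimal. Induction gives $\Pr[G\ge y(a+1)]\le2^{-y}$. $\square$

**Stages.** Now fix $q,S,p,L,\theta$ as in Theorem 2.2, and put $\Lambda=\log L$. By continuity we may assume that $p$ has full support. Let $P$ be optimal for $p$. Write $\tau=\tau_S$, and let $U_R$ be the $S$-region of $\mathrm{top}_S(R)$.

We divide the run of $P$ into *stages*. A stage that starts at a region $R$ fixes a spine $\Pi$ of $R$. It follows $P$ until the target is found, or until the feasible subtree $R'$ after $s$ queries satisfies one of these conditions:

1. $R'\cap\Pi=\emptyset$;
2. $s=L$;
3. $\tau(R')-\tau(R)\le s-30\Lambda$.

The vertices that the stage can query form a prefix $K$ of $P$ on $R$. The stage is *productive* if it finds the target or ends with condition 1 or 2.

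**Lemma 6.4.** Under $p|R$, the stage is productive with probability at least $1/2$.

*Proof.* Apply Lemma 6.3 to $P$ on $R$. The event $G\ge26\Lambda$ has probability at most $1/4$. Outside this event, an unproductive stage of length $s$ ends in a region $R'$ that meets $\Pi$ and has $p(R')\le2^{26\Lambda-s}p(R)$.

For fixed $s$ these regions are disjoint, so their sets $U_{R'}$ are distinct. These sets meet $\Pi$ and lie at most $s-30\Lambda$ levels below $U_R$. By Observation 5.3 there are at most $2^{s-30\Lambda+1}$ of them. Summing over $s\le L$ gives probability at most $2L\cdot2^{-4\Lambda}\le1/4$. $\square$

**The Potential.** For a subtree $R$, define
$$f(R)=\mathbb E_{q|R}Q_S-\mathrm{OPT}(q|R).$$
A finished cell $\{v\}$ instead receives the value $Q_S(v)$. We have $f(V)=0$, and projection gives $f(R)\ge\tau(R)$.

Let $b(R)$ count the edges leaving $R$, and let $Z(R)=p(R)/q(R)$. Two quantities measure how badly $R$ fits the regions of $S$:
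$$u(R)=\Big(\log\frac{(b(R)+1)\,p(U_R)}{p(R)}-4\Lambda\Big)^+,\qquad\omega(R)=\Big(\ln\frac{Z(R)}{Z(U_R)}-2\Big)^+.$$
For $t\in R$, let $\sigma_R(t)$ count the queries that $S$ makes until it finds $t$ or its feasible subtree lies inside $R$.

**Lemma 6.5** (One stage). Let $R$ be a region of $P$, and let $C$ be the cell of $t$ in the stage starting at $R$. Let $\kappa$ be the divergence of $p|R$ from $q|R$ on these cells. Let $\kappa'$ be their divergence on the partition of $R$ into the maximal $S$-regions it contains and the remaining singletons. Then
$$\mathbb E_{p|R}[f(C)-s]\le f(R)+O\big(\theta(\Lambda+u(R)^2)+\omega(R)+\Lambda\kappa/\theta\big),\tag{3}$$
$$\mathbb E_{p|R}\,\sigma_R\le f(R)+O\big(\Lambda+u(R)^2+\omega(R)+\kappa'\big).\tag{4}$$

*Proof.* Put $\xi=\log\big((b(R)+1)q(U_R)/q(R)\big)$. From the definitions,
$$0\le\xi\le7\Lambda+u(R)+2\omega(R).$$
Let $\sigma(t)$ count the queries of $S$ until it finds $t$ or its feasible subtree lies inside $R-K$. We bound $\sigma$ under $q|R$ by following $S$ through three phases. Each phase also ends if $t$ is found.

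*Phase 1* lasts until the feasible subtree is inside $R$. If $\sigma_R>\tau(R)+j$, then $t$ is in a region $j$ levels below $U_R$ that contains an edge leaving $R$. By Fact 5.1 these regions have total mass at most $b(R)(2/3)^jq(U_R)$. The event thus has probability at most $2^{\xi-j/2}$, so $Y_1=(\sigma_R-\tau(R)-2\xi)^+$ has scale $O(1)$. Applying Lemma 5.4 to $Y_1$, with $a=0$ and $\theta=1$, proves (4).

*Phase 2* starts at an $S$-region $W\subseteq R$. For $t\in\bar I$, it lasts until the feasible subtree misses $\Pi$ or has mass at most $2^{-s_I}q(R)$. Suppose it is still running after $j$ queries. Then $j\le2L$ by Fact 5.1, and the current region meets $\Pi$ and has lag at least $j-s_I$ relative to $W$. So the phase takes at most $s(t)+G+1$ queries, where $G$ comes from Lemma 6.3 applied to $W$, $\Pi\cap W$ and $2L$. The possible regions $W$ are disjoint, so $G$ has scale $O(\Lambda)$.

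*Phase 3* lasts until the feasible subtree avoids $K$. Let $Y_3$ be its length. If $t\in\bar I$ and $Y_3>j$, the region reached after $j$ queries of this phase contains a guard of $I$. There are two cases.

- Phase 2 ended by the mass condition. Then this region has mass at most $(2/3)^j2^{-s_I}q(R)$. The regions containing a fixed guard are nested. By Lemma 6.2, this case has probability at most $(L+2)(3L/2)(2/3)^j$.
- Phase 2 ended at a maximal $S$-region inside $R-\Pi$. Such regions are disjoint, and each lies in one set $\bar I$. This case has probability at most $(L+2)(2/3)^j$.

Thus $Y_3$ has scale $O(\Lambda)$. Altogether $\sigma-s\le\tau(R)+2\xi+Y$, where $Y$ has scale $O(\Lambda)$.

Next, $f(C)\le\mathbb E_{q|C}\,\sigma$. For a finished cell this is an equality. For a live cell it is (1) applied to the maximal $S$-regions inside $C$, on each of which $S$ is optimal. In the other direction, condition 3 failed just before the last query of the stage, so $f(C)-s\ge\tau(R)-31\Lambda$. Hence
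$$0\le f(C)-s-\tau(R)+31\Lambda\le2\xi+31\Lambda+\mathbb E_{q|C}Y.$$
Finally, $\mathbb E_{q|R}[f(C)-s]\le f(R)$, because running the stage and continuing optimally costs at least $\mathrm{OPT}(q|R)$. Apply Lemma 5.4 to the two distributions on cells. Inequality (2) and the bound on $\xi$ then give (3). $\square$

The error terms cannot simply be summed over the whole search, since $\omega$ may charge the same divergence in many stages. We therefore stop after about $1/\theta$ stages, let $S$ catch up, and use induction.

Let $\mathcal R_i$ be the family of live cells after $i$ stages, with $\mathcal R_0=\{V\}$. Let $\mathcal W_i$ be the family of maximal $S$-regions contained in members of $\mathcal R_i$. With expectations under $p$, define:

- $\alpha_i$, the expected number of queries of $P$ in the first $i$ stages;
- $\beta_i$, the expected number of queries of $S$ until it finds the target or reaches a member of $\mathcal W_i$;
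- $\Delta_i$, the divergence of $p$ from $q$ on the partition of $V$ into $\mathcal W_i$ and the remaining singletons;
- $\pi_i=w(V)-\sum_{W\in\mathcal W_i}p(W)w(W)$, where $w$ denotes pathwidth plus one.

Also put
$$A_i=\sum_{R\in\mathcal R_i}p(R)(\Lambda+u(R)^2),\qquad B_i=\sum_{R\in\mathcal R_i}p(R)\,\omega(R).$$

**Lemma 6.6** (Total error). For $i\ge0$ we have $B_i\le3\Delta_i$. For $\ell\ge1$ we have
$$\sum_{i\le\ell}A_i=O\big(\Lambda\pi_\ell+\Lambda(\alpha_\ell+\beta_\ell)/L\big).$$

*Proof.* Let $\psi(z)=z\ln z-z+1$, which is convex and nonnegative. For $R\in\mathcal R_i$, both $R$ and $U_R$ are unions of parts of the partition defining $\Delta_i$. By Jensen's inequality, any disjoint family of such unions $U$ satisfies $\sum_Uq(U)\psi(Z(U))\le\Delta_i$. Now
$$\omega(R)\le(\ln Z(R)-1)^++(\ln(1/Z(U_R))-1)^+.$$
The first term contributes at most $\Delta_i$ to $B_i$, because $z(\ln z-1)^+\le\psi(z)$.

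For the second term, fix $y\ge1$ and take the maximal sets $U_R$ with $Z(U_R)<e^{-y}$. They are disjoint, and $\psi>1/4$ on $(0,1/e]$. Their $q$-mass is therefore at most $4\Delta_i$, and their $p$-mass is at most $4e^{-y}\Delta_i$. Integrating over $y\ge1$ gives at most $2\Delta_i$.

We turn to $A_i$. Each productive stage finds the target, lowers the pathwidth, or makes $L$ queries. By Lemma 6.4, the expected number of stages started among the first $\ell$ is at most $2(\pi_\ell+\alpha_\ell/L)$. At least one is always started, so
$$\sum_{i\le\ell}\sum_{R\in\mathcal R_i}p(R)\le4(\pi_\ell+\alpha_\ell/L).$$
This handles the term $\Lambda$. Since $x^2=O(2^{x/4})$ for $x\ge0$, we also have
$$p(R)u(R)^2=\frac{O(1)}L\Big(p(R)(b(R)+1)+\sqrt{p(R)\,p(U_R)}\Big).$$

The $P$-regions visited during the first $\ell$ stages, including the final ones, have total mass at most $\alpha_\ell+1\le2\alpha_\ell$. Entering a region creates one boundary edge. The later regions that keep this edge form a chain, whose masses decay by Fact 5.1. Hence $\sum p(R)(b(R)+1)=O(\alpha_\ell)$.

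In the square-root terms, the regions with $U_R=R$ contribute $O(\alpha_\ell)$. Group the others by $U=U_R$. Each group is a chain of $P$-regions inside $U$, so it contributes $O(p(U))$ by Fact 5.1. Such a $U$ lies in no member of $\mathcal R_\ell$, so the query at its root is counted in $\beta_\ell$. These masses $p(U)$ therefore sum to at most $\beta_\ell$. $\square$

We can now prove the upper bounds.

*Proof of Theorem 2.2.* Sum (3) over the first $\ell$ stages and apply (4) to $\mathcal R_\ell$. A target that $P$ has already found contributes $Q_S(t)$ both to the potential and to $\beta_\ell$. By the chain rule, the divergences $\kappa$ and $\kappa'$, weighted by $p(R)$, sum to $\Delta_\ell$. Since $f(V)=0$,
$$\beta_\ell-\alpha_\ell\le O\Big(\theta\sum_{i<\ell}A_i+A_\ell+\sum_{i\le\ell}B_i+\Lambda\Delta_\ell/\theta\Big).$$

Choose $\ell\ge1$ geometrically, with $\Pr[\ell=i]=\theta\Pr[\ell\ge i]$. Then $\mathbb E\,x_\ell=\theta\,\mathbb E\sum_{i=1}^\ell x_i$ for every bounded sequence $x$. Apply this identity to $A_i$ and $\Delta_i$, note that $B_0=0$, and use Lemma 6.6. By averaging, some $\ell\ge1$ satisfies
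$$\beta_\ell-\alpha_\ell\le c\Lambda\big(\theta\pi_\ell+\theta(\alpha_\ell+\beta_\ell)/L+\Delta_\ell/\theta\big)$$
for an absolute constant $c\ge1$. We may assume $\theta\le1/(2c)$, since rescaling $\theta$ changes only the constant in the theorem. As $\Lambda\le L$, rearranging gives
$$\beta_\ell\le\alpha_\ell+4c\Lambda\big(\theta\pi_\ell+\theta\alpha_\ell/L+\Delta_\ell/\theta\big).\tag{5}$$

With sums over $W\in\mathcal W_\ell$, and with $S_W$ the part of $S$ on $W$, we have
$$\begin{aligned}
\mathrm{cost}_p(S)&=\beta_\ell+\textstyle\sum p(W)\,\mathrm{cost}_{p|W}(S_W),\\
\mathrm{OPT}(p)&\ge\alpha_\ell+\textstyle\sum p(W)\,\mathrm{OPT}(p|W),\\
D&=\Delta_\ell+\textstyle\sum p(W)\,\mathrm{KL}(p|W\,\|\,q|W),\\
w(V)&=\pi_\ell+\textstyle\sum p(W)\,w(W).
\end{aligned}$$
The second line uses (1). Each $W$ is a proper subtree on which $S_W$ is optimal. Induction on $|V|$ together with (5) gives
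$$\mathrm{cost}_p(S)\le\mathrm{OPT}(p)+4c\Lambda\big(\theta w(V)+\theta\,\mathrm{OPT}(p)/L+D/\theta\big),$$
and $w(V)\le2k$. The last statement of the theorem is trivial for $D=0$. Otherwise take $\theta=\sqrt{D/(k+D)}$ and $L=\lceil2+\mathrm{OPT}(p)/(k+D)\rceil$. $\square$

*Proof of Theorem 2.1.* Lemma 6.1 with $\delta_j=k/(2k+d)$ gives the deterministic bound. It also gives the randomized bound when $\log m\ge k$.

Suppose $\log m<k$. By the minimax theorem, it suffices to respond to any distribution $\mu$ on the targets with $Q^*(t)\le d$. Partition its support into sets $V_j$ on which $S_j$ is best, omitting empty sets. Let $q$ be the average of $\mu$ and the uniform distribution, and let $S$ be optimal for $q$.

The distribution $\mu|V_j$ has optimum at most $\mathbb E_{\mu|V_j}Q^*\le d$. Its divergence from $q$ is at most $\ln(2/\mu(V_j))$, and these divergences average to at most $\ln(2m)$. Averaging Theorem 2.2 over $j$ gives
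$$\mathbb E_\mu[Q_S-Q^*]\le O\big(\log L\cdot(\theta k+\theta d/L+\ln(2m)/\theta)\big).$$
Take $L=\lceil2+d/k\rceil$ and $\theta=\sqrt{(\log m)/k}$. $\square$

*Proof of Corollary 2.3.* For part 1 with $\log m<k$, use an optimal strategy for the average of the $m$ predictions and the uniform distribution. Theorem 2.2 applies with $D\le\ln(m+1)$. For $\log m\ge k$, apply Lemma 6.1 to optimal strategies for the predictions, with $\delta_j=k/(2k+\mathrm{OPT}(\widehat p_j))$.

For part 2, let $S_j$ be optimal for $\widehat p_j$. For $1\le i\le d$, let $S_{j,i}$ run $S_j$ for $i$ queries and then run the algorithm of [DD26a] from the last queried vertex. Merge these strategies and centroid search by Theorem 2.1.

For any vertices $s,t$, the top of the $s$–$t$ path in $S_j$ has some depth $i\le Q_{S_j}(s)$. Using $S_{j,i}$ if $i\le d$, and centroid search otherwise, we get
$$Q^*(t)\le Q_{S_j}(s)+O(k\log(2+\mathrm{dist}(s,t))).$$
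Average over an optimal coupling of the nearest $\widehat p_j$ with $p$, using Jensen's inequality. This proves the claim with $\mathrm{OPT}(\widehat p_j)$ in place of $\mathrm{OPT}(p)$. The same argument with the two distributions exchanged bounds $\mathrm{OPT}(\widehat p_j)-\mathrm{OPT}(p)$ by the same error term. $\square$

## 7 Lower Bound

### 7.1 A Path With Two Different Optimal Strategies

**Lemma 7.1.** There is a constant $c>0$ such that, for every $N\ge2$, some path has strategies $E_1,\dots,E_4$ of depth at most $N$ with the following properties.

1. Every strategy $E$ has a vertex $x$ with $Q_E(x)\ge\frac12(Q_{E_1}(x)+Q_{E_2}(x))+c\log N$.
2. Both $E_3$ and $E_4$ are optimal for some distribution $\mu$ of full support, and $\mathbb E_\mu|Q_{E_3}-Q_{E_4}|\ge c\log N$.

*Proof.* For $N<5\cdot2^{10}$, take a single edge, its two strategies, and the uniform distribution. Otherwise let $L=2^\lambda$ be the largest power of two with $5L\le N$, so that $\lambda\ge10$.

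List the nodes of a complete binary tree with $L$ levels in symmetric order. Form the path by replacing each node $v$ with two consecutive *twins* $v^-,v^+$. Choose a random node by taking a uniform level $i\in\{1,\dots,L\}$ and then a uniform node on that level.

Let $\mathcal M$ be the set of distributions that divide each node's probability between its twins, giving each at least a quarter. For a function $a$ on the path, let $\Phi(a)=\max_{\mu\in\mathcal M}\mathbb E_\mu a$. Thus $\Phi$ weights the larger value in each pair by $3/4$ and the smaller by $1/4$.

A strategy $E$ on the path is a binary search tree. The larger depth in a pair is the depth of the external leaf between the twins. By Kraft's inequality, its expectation is at least the entropy of the node, which is $\mathbb E\,i+\lambda-1$. At most $2^j-1$ pairs contain a vertex of depth at most $j$, and the top $j$ levels are the heaviest such collection. So the smaller depth has expectation at least $\mathbb E\,i$. Hence
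$$\Phi(Q_E)\ge\mathbb E\,i+\tfrac34(\lambda-1).$$

Let $E_1$ descend the binary tree, using the left twins as its main queries. After the answer "right" at $v^-$, the vertex $v^+$ remains feasible. Query it if it is still feasible after $\lambda$ more main queries, or when the main queries run out. The depth is at most $2L$.

Before reaching $v^-$, this strategy makes an extra query only where the route to $v$ has a right turn followed by $\lambda$ left turns. The expected number of extra queries is at most $L2^{-\lambda}=1$. Reaching $v^+$ takes at most $\lambda+1$ further queries. With $E_2$ the mirror image of $E_1$, we get
$$\Phi\big(\tfrac12(Q_{E_1}+Q_{E_2})\big)\le\mathbb E\,i+\tfrac12(\lambda+3).$$
The two bounds differ by $\gamma=(\lambda-9)/4=\Omega(\log N)$. This proves part 1.

For part 2, take a saddle point of the game in which one player chooses $\mu\in\mathcal M$, the other chooses a strategy, and the payoff is expected cost. It consists of a distribution $\mu$ and a mixture of strategies, all optimal for $\mu$. The mean depth function $a$ of this mixture minimizes $\Phi$ among all mixtures.

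Any two members of $\mathcal M$ are within a factor of three at every vertex. So any $E_3$ in the mixture satisfies
$$\gamma\le\Phi(Q_{E_3})-\Phi(a)\le3\,\mathbb E_\mu|Q_{E_3}-a|.$$
By convexity, some $E_4$ in the mixture has $\mathbb E_\mu|Q_{E_3}-Q_{E_4}|\ge\gamma/3$. Every vertex has mass at least $2^{-2L}$, so Fact 5.1 bounds both depths by $4L+1\le N$. $\square$

### 7.2 Stacking the Paths

*Proof of Theorem 3.1.* We prove the two summands of each bound separately. The harder of the two instances then gives their sum up to a factor of two.

For the term $\log m$, take a path on $m$ vertices. Let $S_j$ query vertex $j$ first, and let $\widehat p_j$ be the point mass at $j$. A deterministic strategy finds fewer than $2^i$ vertices within $i$ queries. Its average cost is therefore $1+\Omega(\log m)$, and the same holds for randomized strategies.

For the other term, take the path of Lemma 7.1 with $N=\lfloor(d-1)/k\rfloor\ge2$. Let $T_0$ be a single vertex. Obtain $T_h$ by attaching four copies of $T_{h-1}$ to every vertex of the path, each by one edge. Then $T_h$ has pathwidth at most $h$. For $h\le k$, using one of $E_1,\dots,E_4$ on each level gives a strategy of depth at most $hN+1\le d$.

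*Part 1.* On $T_k$, let $S_1$ use $E_1$ on every level and let $S_2$ use $E_2$. Fix a strategy $S$ and a copy $F$ of some $T_h$ with $h\ge1$.

Define a strategy $E$ on the top path of $F$. Its root is the vertex whose column contains $\mathrm{top}_S(F)$, and it recurses on the unions of columns on either side. The successive tops along a search in $E$ are distinct, and each is an $S$-ancestor of the next. So $\mathrm{top}_S(\bar x)$ has depth at least $\tau_S(F)+Q_E(x)$.

Choose $x$ by Lemma 7.1(1). Then choose a copy $F'$ attached to $x$ that does not contain $\mathrm{top}_S(\bar x)$. We have $\tau_S(F')\ge\tau_S(F)+Q_E(x)$. After $k$ repetitions we reach a target $t$ with
$$Q_S(t)\ge\tfrac12(Q_{S_1}(t)+Q_{S_2}(t))+ck\log N\ge Q^*(t)+ck\log N.$$

*Part 2.* Let $r=\min\{k,\lfloor\log m\rfloor\}$ and $g=\lfloor k/r\rfloor$, and use $T_{rg}$. Define $q$ by independently choosing, on each level, a path vertex from $\mu$ and one of its four copies uniformly.

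Consider a region made of whole columns of the top path. A query inside an attached copy leaves a component with at least $3/4$ of the region's mass. By Fact 5.1, an optimal strategy never makes such a query. It thus resolves the levels in order, and
$$\mathrm{OPT}(q)=1+rg\,\mathrm{OPT}(\mu).$$

Divide the levels into $r$ groups of $g$. Take the $2^r\le m$ strategies that use either $E_3$ or $E_4$ throughout each group, repeating strategies to reach $m$. Let $X_1,\dots,X_g$ be independent copies of $Q_{E_3}-Q_{E_4}$ under $\mu$. They have mean zero, and
$$\mathbb E_qQ^*=\mathrm{OPT}(q)-\frac r2\,\mathbb E\Big|\sum_{i=1}^gX_i\Big|.$$
Symmetrization, Khintchine's inequality and Cauchy–Schwarz give
$$\mathbb E\Big|\sum_iX_i\Big|\ge\frac1{2\sqrt2}\,\mathbb E\Big(\sum_iX_i^2\Big)^{1/2}\ge\frac{\sqrt g}{2\sqrt2}\,\mathbb E|X_1|.$$
Every randomized strategy costs at least $\mathrm{OPT}(q)$ under $q$. Its overhead is therefore $\Omega(r\sqrt g\log N)=\Omega(\sqrt{kr}\,\log(2+d/k))$.

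*Part 3.* Partition the support of $q$ according to which strategy is best, and let the predictions be $q$ conditioned on the nonempty parts. Their optima are at most $d$. Weighted by the masses of the parts, these optima average to at most $\mathbb E_qQ^*$, while the costs of any randomized strategy average to at least $\mathrm{OPT}(q)$. Some prediction therefore exhibits the gap from part 2. $\square$
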